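# HOW WELL DOES CLEAN DO L_1-DENOISING? THE WORST CASE IN n DIMENSIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

CLEAN (matching pursuit) is known to lower the l_1-denoising criterion, and it has been suggested that a soft thresholded variant, STM-CLEAN, minimizes it. We determine how far from the minimum these algorithms can finish. Consider all designs with unit columns and rank at most $n$, and CLEAN with a fixed gain $0<\alpha<2$, stopped at twice the penalty weight. The worst ratio of the criterion reached to its minimum is $\left(\frac{4-\alpha}{2-\alpha}\right)^n$, up to a factor polynomial in $n$. For STM-CLEAN it is $3^n$ in the same sense. The upper bounds depend neither on the number of columns nor on conditioning. Every step rule with gain at most $\alpha$ suffers an exponential loss, even for a specially designed interferometer with steeply tapered weights. For a uniformly weighted interferometer on a grid the ratio is $O(n^{1/(4-\alpha)})$.

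*Index Terms*— CLEAN, matching pursuit, l_1 denoising, LASSO, loop gain.

## 1. INTRODUCTION

CLEAN [1] builds a sky model by repeatedly subtracting a fraction $\alpha$ of the peak of the residual image. Elsewhere it is called matching pursuit [2] or the pure greedy algorithm [3]. It solves the least squares equations [4], but these usually have many solutions, and astronomers have long asked whether the one it picks has nearly minimal l_1 norm [5].

Solo [6] gave this question a precise form. He showed that CLEAN with unit gain decreases the l_1-denoising criterion $J$ of [7],[8] as long as the peak exceeds twice the penalty weight. He then introduced STM-CLEAN, and suggested from simulations that it converges to the minimizer $b_*$. How near either algorithm must come to the minimum was left open.

Let $\mathcal R_n$ be the supremum of $J(\hat b)/J(b_*)$ over designs with unit columns and rank at most $n$, nonzero data and positive penalty weights. Here $\hat b$ is the output of CLEAN with gain $\alpha\in(0,2)$ and Solo's stopping rule. We prove

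$$q^{\,n-20\log_2 n-42}\;\le\;\mathcal R_n\;\le\;12\,q^{\,n+2},\qquad q=\frac{4-\alpha}{2-\alpha}. \tag{1.1}$$

The same bounds hold for STM-CLEAN with $q=3$. So STM-CLEAN need not converge to $b_*$, and its modification leaves the exponential base unchanged. Lowering the gain does improve the base, from 3 at unit gain towards 2.

That such algorithms can differ from l_1 methods is well known [9],[10],[11]. Existing quantitative results either depend on the geometry of the design, as in [2], or are dimension free. In the latter setting, for data of bounded l_1 norm, the worst residual after $k$ unit gain steps decays with exponent about $0.182$ rather than $1/2$. Sharpness of this exponent is due to Klusowski and Siegel [12], who also give the history. Our argument shows that in dimension $n$ the exponent $1/2$ holds uniformly over designs, with best constant $q^{\,n+O(\log n)}$.

For small steps CLEAN is subgradient descent on the peak [13], so its continuous analogue is the gradient flow of a norm. The extinction time of such a flow is bounded in [14] from below by the dual norm of the data, and from above by means of a Poincaré constant. We show that in $\mathbb R^n$ it is at most $2^n-1$ times the dual norm, and that this constant is exact. We know of no earlier bounds of this kind that depend on dimension alone.

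Section 2 sets up the problem. The upper bound is proved in section 3 and the lower bound in section 4. Section 5 gives examples that defeat every step rule of gain at most $\alpha$, and section 6 concludes.

## 2. REGRESSION AND CLEAN

The design $X$ has unit columns $x_1,\dots,x_p$ and rank at most $n$. Only inner products matter, so our examples can be centred by an isometric embedding in one more dimension. For $h>0$ let $b_*$ be any minimizer of

$$J(b)=\tfrac12\|y-Xb\|^2+h\|b\|_1 .$$

The *peak* of a vector $e$ is $N(e)=\max_u|x_u^Te|$. The optimality conditions give $N(e_*)\le h$ for $e_*=y-Xb_*$. For $y$ in the range of $X$ put $\ell(y)=\min\{\|b\|_1:Xb=y\}$.

The peak is the support function of $K=\mathrm{conv}\{\pm x_u\}$. Hence

$$z\in BK\ \Rightarrow\ \|z\|^2\le B\,N(z),\quad N(z)\le B. \tag{2.1}$$

Throughout, $0<\alpha<2$ and

$$t=1-\alpha/2,\qquad q=1+1/t .$$

A *run of gain at most* $\alpha$ starts from $b^{(0)}=0$ and has residuals $e^{(k)}=y-Xb^{(k)}$. At step $k$ it picks any signed column $x^{(k)}\in\{\pm x_u\}$ that attains the peak. It then changes the corresponding coefficient so that

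$$e^{(k+1)}=e^{(k)}-\rho_kx^{(k)},\qquad 0\le\rho_k\le\alpha N(e^{(k)}).$$

Stopping is represented by zero steps. Expanding the square gives

$$\|e^{(k+1)}\|^2\le\|e^{(k)}\|^2-2t\rho_kN(e^{(k)}). \tag{2.2}$$

The *flux* of the run is $\sum_k\rho_k$. It is finite by Theorem 1(i) below, applied to the projection of $y$ on the range of $X$. So $\hat b=\lim b^{(k)}$ exists.

Call the run *$h$-stopped* if $\rho_k=0$ whenever $N(e^{(k)})\le h$, and $N(y-X\hat b)\le2h$. There are two main examples.

- **CLEAN** takes $\rho_k=\alpha N(e^{(k)})$ and stops when the peak is first at most $2h$.
- **STM-CLEAN** takes $\rho_k=(N(e^{(k)})-h)_+$, which has gain at most 1.

For nonzero $y$ in the range of $X$ we have $J(b_*)\le h\,\ell(y)$, and so

$$J(\hat b)/J(b_*)\ge\|\hat b\|_1/\ell(y). \tag{2.3}$$

## 3. AN UPPER BOUND FOR EVERY DESIGN

### 3.1. A Geometric Inequality

The analysis in [3] tracks the residual together with the flux spent, and uses (2.1) to bound the peak from below. We track the same two quantities but use the best possible lower bound,

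$$G(a)=\min\{N(z):z\in K,\ \|z\|^2\ge a\},$$

with $G(a)=\infty$ if there is no such $z$. Define $\Lambda\ge1$ by

$$\log\Lambda=\frac12\int_0^\infty\frac{da}{a+tG(a)} .$$

**Lemma 1.** Let $K$ be any symmetric convex body in $\mathbb R^n$, with support function $N$, and let $0<t\le1$. Then $\Lambda\le(1+1/t)^n$.

*Proof.* Choose orthonormal $d_1,\dots,d_n$ in turn, with $d_j$ minimizing $N$ over unit vectors orthogonal to its predecessors. Put $\theta_j=N(d_j)$, $\Theta_j=\theta_1^2+\dots+\theta_j^2$ and $\Theta_0=0$. Any $z\in K$ has $|d_i^Tz|\le\theta_i$, so $G(a)=\infty$ for $a>\Theta_n$.

Let $a=\Theta_{j-1}+r^2$ with $0<r\le\theta_j$, and let $z\in K$ have $\|z\|^2\ge a$. The vector $z'=z-\sum_{i<j}(d_i^Tz)d_i$ has length at least $r$, so $N(z')\ge\theta_jr$. By the triangle inequality $N(z)\ge\theta_jr-\Theta_{j-1}$. Thus

$$a+tG(a)\ge r^2+t\theta_jr+(1-t)\Theta_{j-1}\ge r(r+t\theta_j).$$

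The interval $(\Theta_{j-1},\Theta_j]$ therefore contributes at most $\int_0^{\theta_j}dr/(r+t\theta_j)=\log(1+1/t)$ to $\log\Lambda$. ∎

**Lemma 2.** Suppose $B_0>0$, $B_{k+1}=B_k+\rho_k$ with $\rho_k\ge0$, and $f_k\in B_kK$. Suppose also that for $k<l$ we have $f_k\ne0$, $0\le\omega_k\le1$ and

$$\|f_{k+1}\|^2\le\|f_k\|^2-2t\omega_k\rho_kN(f_k).$$

Then $\sum_{k<l}\omega_k\log(B_{k+1}/B_k)\le\log\Lambda$.

*Proof.* Put $a_k=\|f_k\|^2/B_k^2$. For $B_k\le B\le B_{k+1}$ let

$$a(B)=\big(\|f_k\|^2-2t\omega_k(B-B_k)N(f_k)\big)/B^2 .$$

This decreases from $a_k$ to a value at least $a_{k+1}$. The point $f_k/B$ lies in $K$ and has squared length at least $a(B)$, so $N(f_k)/B\ge G(a(B))$. Hence

$$-B\,a'(B)=2a+2t\omega_kN(f_k)/B\ge2\omega_k\big(a+tG(a)\big).$$

Therefore $\omega_k\log(B_{k+1}/B_k)\le\frac12\int_{a_{k+1}}^{a_k}da/(a+tG(a))$. Now sum over $k$. ∎

### 3.2. Flux, Criterion and Rate

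**Theorem 1.** For any design with unit columns and rank at most $n$ we have $\Lambda\le q^n$. Every run of gain at most $\alpha$ has the following properties.

(i) If $y$ is in the range of $X$, the flux is at most $(\Lambda-1)\,\ell(y)$.

(ii) If in addition $\rho_k=\alpha N(e^{(k)})$ for all $k$, then $\|e^{(k)}\|\le\Lambda\,\ell(y)/\sqrt{2\alpha tk}$.

(iii) For any $y$, if the run is $h$-stopped then $J(\hat b)\le12q^2\Lambda\,J(b_*)$.

*Proof.* The bound on $\Lambda$ is Lemma 1 applied in the range of $X$.

(i) Apply Lemma 2 with $f_k=e^{(k)}$, $B_0=\ell(y)$ and $\omega_k=1$, using (2.2). No flux is spent once the residual is zero.

(ii) By (i) and (2.1), $N(e^{(k)})\ge\|e^{(k)}\|^2/B$ with $B=\Lambda\ell(y)$. So by (2.2), $\|e^{(k)}\|^{-2}$ grows by at least $2\alpha t/B^2$ at each step.

(iii) Put $f_k=e^{(k)}-e_*=X(b_*-b^{(k)})$ and $B_k=\|b_*\|_1+\sum_{i<k}\rho_i$. Then $f_k\in B_kK$. Using $N(e_*)\le h$ twice,

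$$\|f_{k+1}\|^2-\|f_k\|^2\le-2\rho_k\big(tN(e^{(k)})-h\big)\le-2t\rho_k\big(N(f_k)-qh\big). \tag{3.1}$$

Let $k_0\le\infty$ be the first index with $\|f_k\|^2\le qhB_k$. For $k<k_0$, (2.1) gives $N(f_k)>qh$, so $\|f_k\|$ does not increase. For $k\le l<k_0$ it follows that

$$N(f_k)\ge\|f_l\|^2/B_k>qhB_l/B_k .$$

By (3.1), Lemma 2 applies with $\omega_k=1-B_k/B_l$. It gives

$$\log\frac{B_l}{B_0}\le\log\Lambda+\sum_{k<l}\frac{B_k}{B_l}\cdot\frac{\rho_k}{B_k}\le\log\Lambda+1 .$$

Thus $B_l\le3\Lambda B_0$ for all $l<k_0$.

Suppose $k_0=\infty$, and put $B=\lim B_k$ and $\hat f=\lim f_k$. Then $N(\hat f)\le3h$, so $\|\hat f\|^2\le3hB$. Hence $J(\hat b)\le\|e_*\|^2+4hB$, which suffices.

Suppose $k_0<\infty$. For $l<k_0$ we have $\rho_l\le2(N(f_l)+h)\le3N(f_l)\le3B_l$. So $B:=B_{k_0}\le12\Lambda B_0$, and also $\|e^{(k_0)}\|^2\le2\|e_*\|^2+2qhB$. Each step from $k_0$ on lowers $\|e^{(k)}\|^2$ by at least $2th\rho_k$. Therefore

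$$J(\hat b)\le hB+\frac{\|e^{(k_0)}\|^2}{2t}\le(1+q/t)hB+\|e_*\|^2/t .$$

Since $1/t=q-1$ and $B_0=\|b_*\|_1$, this is at most $12q^2\Lambda J(b_*)$. ∎

This gives the upper bound in (1.1). For some designs $\Lambda$ is far smaller.

**Corollary 1.** If $X$ has $n$ orthogonal rows of equal length, then $\Lambda\le q\,n^{1/(4-\alpha)}$.

*Proof.* Here $N(z)^2\ge\|X^Tz\|^2/p=\|z\|^2/n$. Use $G(a)\ge\sqrt{a/n}$ for $a\le1/n$, $G(a)\ge a$ for $1/n<a\le1$, and $G(a)=\infty$ for $a>1$. This gives $\log\Lambda\le\log q+(\log n)/(2+2t)$. ∎

The corollary covers uniform weighting, where $X$ samples the discrete Fourier transform of the whole pixel grid and every sampled frequency has the same weight.

## 4. THE BASE IS SHARP

**Theorem 2.** Let $\Gamma=q^{\,n-20\log_2n-42}$ and suppose $\Gamma>1$. There is a design of rank at most $n$, and a vector $y$ equal to the average of two of its columns, with these properties.

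(i) CLEAN with gain $\alpha$, run without stopping, never meets a tie. Its limit has $\|\hat b\|_1>\Gamma\,\ell(y)$.

(ii) For some $k\ge1$, $\|e^{(k)}\|\ge\sqrt{t/\alpha}\;\Gamma\,\ell(y)/\sqrt k$.

(iii) For all small $h$, CLEAN stopped at $2h$ has $J(\hat b)>\Gamma J(b_*)$. When $\alpha=1$ so does STM-CLEAN.

If $\Gamma\le1$ the lower bound in (1.1) is trivial, so Theorem 2 completes the proof of (1.1).

As in [15],[12], we prescribe the residuals and read off the columns. The residual will carry a small oscillation which supplies a fraction $\alpha/2$ of each peak. Columns that take part in the oscillation can then win with only a fraction $t$ of the best useful correlation.

### 4.1. Making CLEAN Follow a Polygon

Let $Z_0,\dots,Z_{M-1}$ be nonzero points of $\mathbb R^m$ and let $Z_M=0$. Write $Z_{i-1}-Z_i=s_iV_i$ with $s_i>0$, and put $V_0=Z_0$. Let $D\ge3$ be an integer. Assume the following for each $i\ge1$ and each nonzero $z$ on the edge $[Z_{i-1},Z_i]$.

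- (a) $V_i^TZ_i=V_{i+1}^TZ_i$ if $i<M$.
- (b) $t|V_l^Tz|<V_i^Tz$ for $0\le l\le M$.
- (c) $|V_l^Tz|<V_i^Tz$ if $l\ge1$ and $|l-i|\ge D-1$.

**Lemma 3.** For small $\epsilon>0$ there is a design of rank at most $m+5D+1$, and an average $y$ of two columns, on which CLEAN with gain $\alpha$ never meets a tie. Without stopping, $\|\hat b\|_1\to\sum s_i$ as $\epsilon\to0$. Also $\sqrt k\,\|e^{(k)}\|\ge\sqrt{t/\alpha}\,s_M/3$ for some $k$.

*Proof.* All limits are as $\epsilon\to0$ and are uniform in $k$. We construct residuals

$$e^{(k)}=(\epsilon z_k,\;R_k\xi_k),\qquad z_k\in\mathbb R^m,\quad \xi_k\in\mathbb R^{5D},\quad\|\xi_k\|=1 .$$

The indices $k$ fall into $M$ consecutive legs, one for each edge. Only the last leg is infinite.

*The directions.* Split $\mathbb R^{5D}$ orthogonally into $D$ groups, each made of a line and two planes. Leg $i$ uses group $i$ modulo $D$. Its first $\xi_k$ lies on the line, and the rest alternate between the two planes. No two in a leg are parallel, except that the last leg uses one fixed vector in each plane. Consecutive $\xi_k$ always lie in different summands.

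*The amplitudes.* We start with $z_0=Z_0$, and on leg $i$ we maintain

$$R_k\sim\epsilon^2\alpha\,V_i^Tz_k/(\sqrt2\,t), \tag{4.1}$$

with equality at $k=0$. Suppose leg $i$ begins at $z_k=Z_{i-1}+o(1)$. Let $d$ be the unit vector along $z_k-Z_i$, so $d\to V_i/\|V_i\|$. Put $\chi=R_k/(\epsilon\,d^Tz_k)$, which is of order $\epsilon$. By the implicit function theorem,

$$\chi^2(1+\kappa^2-\alpha)=(1-\kappa)(\alpha-1+\kappa) \tag{4.2}$$

has a root $\kappa=\kappa_i<1$ with $1-\kappa\sim2t\chi^2/\alpha\sim\epsilon^2\alpha\|V_i\|^2/t$. Throughout the leg set

$$z_{k+1}=z_k-(1-\kappa)(d^Tz_k)\,d,\qquad R_{k+1}=\kappa R_k .$$

This keeps $\chi$ constant and preserves (4.1).

For $i<M$, the next leg begins as soon as $d^Tz_k\le d^TZ_i$. This happens because $d^TZ_i>0$ by (b). The overshoot is $O(\epsilon^2)$, and (a) carries (4.1) over to the new leg. On the last leg $z_k$ shrinks radially to zero.

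*The columns.* Put $\rho_k=\|e^{(k)}-e^{(k+1)}\|$, $x^{(k)}=(e^{(k)}-e^{(k+1)})/\rho_k$ and $\gamma_k=x^{(k)T}e^{(k)}$. Since $\xi_k\perp\xi_{k+1}$, equation (4.2) says exactly that $\rho_k=\alpha\gamma_k$. Also $\rho_k\sim\sqrt2R_k$. So on leg $i$,

$$x^{(k)}=\big(\epsilon\tilde V_i,\ c_i(\xi_k-\kappa_i\xi_{k+1})\big),\qquad\tilde V_i\to V_i,\quad c_i\to1/\sqrt2,$$

where $\tilde V_i$ and $c_i$ do not depend on $k$. Moreover

$$\epsilon^2V_i^Tz_k\sim t\gamma_k,\qquad R_k/\sqrt2\sim(1-t)\gamma_k. \tag{4.3}$$

There are finitely many distinct $x^{(k)}$, and we take these as columns. With $y=e^{(0)}$, we add the two columns $(y,\pm\sqrt{1-\|y\|^2})$, using one new coordinate.

*The peaks.* We check that every column other than $x^{(k)}$ has correlation with $e^{(k)}$ of modulus less than $\gamma_k$. Let $k$ be in leg $i$ and $l$ in leg $i'$. Then

$$x^{(l)T}e^{(k)}=\epsilon^2\tilde V_{i'}^Tz_k+c_{i'}R_k(\xi_l-\kappa_{i'}\xi_{l+1})^T\xi_k. \tag{4.4}$$

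At most one of $\xi_l^T\xi_k$ and $\xi_{l+1}^T\xi_k$ is nonzero. By compactness, (b) and (c) hold with a fixed relative margin at all $z_k$ once $\epsilon$ is small. There are four cases.

1. If $i'=i$ and $x^{(l)}\ne x^{(k)}$, the first term in (4.4) is positive and the same as for $l=k$. The second has modulus less than its value $c_iR_k$ for $l=k$.
2. If $l=k-1$, the correlation is $(1-\alpha)\gamma_{k-1}$, and $\gamma_{k-1}\sim\gamma_k$.
3. If $|i'-i|\ge D-1$, then by (c) and (4.3) the first term has modulus below $t\gamma_k$ by a fixed relative margin. The second has modulus at most $(1-t+o(1))\gamma_k$.
4. In all other cases the second term is zero, and (b) and (4.3) apply.

The two added columns have correlation $\epsilon^2V_0^Tz_k+O(\epsilon^2)\gamma_k$, which is also covered by (b).

So CLEAN produces exactly these residuals. No step cancels another, and hence $\|\hat b\|_1=\sum\rho_k$. Comparing displacements in $\mathbb R^m$ shows that leg $i$ has flux $s_i+o(1)$.

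Finally, take $k$ to be $\lfloor1/(1-\kappa_M)\rfloor$ steps into the last leg. Then $k\ge(1-o(1))\,t/(\epsilon^2\alpha\|V_M\|^2)$ and $\|e^{(k)}\|\ge(\exp(-1)-o(1))\,\epsilon s_M\|V_M\|$. This gives the last claim. ∎

### 4.2. Proof of Theorem 2

*The polygon.* Put $L=2\lceil\log_2n\rceil$, $D=2L+3$ and $m=n-5D-1$. Fix $1<g<1/t$ and $\eta>0$ with $tg<1-\eta$. Let $\delta_j$ be the coordinate vectors of $\mathbb R^m$. With all indices confined to $1,\dots,m$, define

$$v_j=\delta_j-g\sum_{j<l\le j+L}\delta_l,\qquad\beta_1=1,\qquad\beta_l=g\sum_{l-L\le j<l}\beta_j\quad(l\ge2).$$

The $v_j$ form a banded version of Wilkinson's example of element growth in Gaussian elimination [16]. They satisfy $\sum\beta_jv_j=\delta_1$. The vector $P_j=\sum_{l\ge j}\beta_lv_l=\delta_1-\sum_{l<j}\beta_lv_l$ is nonnegative, vanishes before position $j$, and has $j$th entry $\beta_j$.

For a small $\sigma>0$ and $j<m$ put

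$$v_j'=(1-\eta)\delta_j+\delta_{j+1},\qquad P_j'=P_{j+1}+\frac{\sigma^2\beta_{j+1}(1+g)}{\eta(1-\eta)}\,v_j' .$$

Let $W=\mathrm{diag}(\sigma,\sigma^2,\dots,\sigma^m)$. Our polygon is the image under $W$ of $P_1,P_1',P_2,P_2',\dots,P_m,0$.

Before applying $W$, stage $j<m$ consists of two edges. To these we assign the velocities $(P_j-P_j')/\beta_j=v_j+o(1)$ and $v_j'$. Stage $m$ is one edge with velocity $v_m$. Limits are now as $\sigma\to0$.

*Conditions (a)–(c).* We have $(Wv)^TWr=v^TW^2r$. So at a nonzero point $r$ of stage $j$ it suffices to compare the numbers $v^Tw$, where $w=W^2r/\|W^2r\|_1$.

On stage $m$, $w=\delta_m$. On stage $j<m$, $r_j+r_{j+1}$ is bounded below, so uniformly

$$w=(1-\zeta)\delta_j+\zeta\delta_{j+1}+o(1),\qquad\frac{\zeta}{1-\zeta}=\frac{\sigma^2r_{j+1}}{r_j}.$$

On the first edge $\zeta$ rises from $o(1)$ to $\zeta_0+o(1)$, where $(1+g)\zeta_0=\eta(1-\zeta_0)$. On the second it rises to 1. The two velocities give, respectively,

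$$v^Tw=1-(1+g)\zeta+o(1)\quad\text{and}\quad v^Tw=1-\eta(1-\zeta)+o(1).$$

Thus the current velocity always gives at least $1-\eta-o(1)$. At each corner the two adjacent velocities give values that agree up to $o(1)$. Rescaling the velocities in turn by factors $1+o(1)$ makes (a) exact.

Every velocity, and also $P_1=\delta_1$, has entries of modulus at most $g+o(1)$. Since $tg<1-\eta$, this gives (b).

Edges at least $D-1=2L+2$ apart belong to stages $j,j'$ with $|j-j'|>L$. The velocities of stage $j'$ then vanish in positions $j$ and $j+1$, which gives (c).

So Lemma 3 applies for small $\sigma$. We have $\sum s_i\to T_m$ and $s_M\to\beta_m$, where $T_j=\sum_{l\le j}\beta_l$.

*Growth.* The $\beta_l$ increase and $\beta_{l+2}\ge2\beta_l$. Hence $T_{j+2}\ge2T_j$, and so $T_{j-L}\le T_j/n$, with $T_j=0$ for $j\le0$. Therefore

$$T_{j+1}=T_j+g(T_j-T_{j-L})\ge(1+g)(1-1/n)\,T_j .$$

For $g$ near $1/t$ this gives $T_m>q^{m-1}/3$, and also $\beta_m\ge T_m/3$. Since $m-1\ge n-20\log_2n-37$ and $q>2$, we have $q^{m-1}\ge32\,\Gamma$. Choose $g$, then $\sigma$, then $\epsilon$. As $\ell(y)\le1$, (i) and (ii) follow.

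*Stopping.* As $h\to0$ the stopping index of CLEAN tends to infinity. So (iii) for CLEAN follows from (i) and (2.3).

Now let $\alpha=1$. Since there are no ties, the first $k$ steps of STM-CLEAN converge to those of CLEAN as $h\to0$. By Theorem 1(i), its remaining flux is at most $3^n\ell(e^{(k)})+o(1)$, where $e^{(k)}$ is the CLEAN residual. This is arbitrarily small for large $k$. So the output of STM-CLEAN converges to the limit of CLEAN, and (2.3) applies again. ∎

## 5. EXAMPLES THAT DEFEAT EVERY STEP RULE

The design of Theorem 2 has very many columns and is tuned to one gain. The following examples are explicit and apply to all runs.

**Theorem 3.** Let $0<\alpha<2$ and $\nu>0$. In each case below there is an $h_0>0$ such that the bound holds for every $h$-stopped run of gain at most $\alpha$ with $h\le h_0$.

(i) For $n\ge2$ there is an $n\times2n$ design, and an average $y$ of two of its columns, with $\|\hat b\|_1\ge2^{n-1}-1-\nu$.

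(ii) For $m\ge1$ there is a weighted interferometer with $m+1$ baselines on a periodic grid for which $\|\hat b\|_1\ge2^m-1-\nu$. The data are noiseless. The sky consists of two point sources of flux $1/2$ and a nonnegative background of total flux less than $\nu$.

In particular, by (2.3), STM-CLEAN already misses the minimum on a design of rank 3 with six columns.

### 5.1. CLEAN as Elimination

Let $A$ be a finite symmetric set spanning an orthogonal sum $H_1\oplus\dots\oplus H_m$. Suppose every block $a_j$ of every $a\in A$ has length at most 1.

For each $j$ let $v^j\in\mathrm{conv}A$ vanish before block $j$ and have a unit vector $\phi_j$ as block $j$. Assume that every $a\in A$ with $a_j=\phi_j$ agrees with $v^j$ in all later blocks.

Let $W$ multiply block $j$ by $\sigma^j$, and put $N_W(r)=\max_{a\in A}a^TW^2r$. Fix $\beta_j>0$, and put $S_j=\beta_1+\dots+\beta_j$ and $S_0=0$.

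**Lemma 4.** For each small $\sigma$ let $r(s)$, $0\le s\le S_m+1$, be a Lipschitz path with $r(0)=\sum\beta_jv^j$. With $E=\|Wr\|^2$, suppose that almost everywhere

$$r'\in-\mathrm{conv}A,\qquad E'\le-2N_W(r)+o(\sigma^{2m}), \tag{5.1}$$

uniformly in $s$. Then as $\sigma\to0$, $r$ converges uniformly on $[0,S_m]$ to the path with velocity $-v^j$ on $(S_{j-1},S_j)$.

*Proof.* By the Arzelà–Ascoli theorem it suffices to identify a subsequential limit $\bar r$. It has $\bar r'\in-\mathrm{conv}A$. Since $A$ spans, $N_W(r)\ge c\|W^2r\|$ for a fixed $c>0$.

Assume inductively that $\bar r(S_{j-1})=\sum_{l\ge j}\beta_lv^l$, and that $E(s)=O(\sigma^{2j})$ for each $s>S_{j-1}$. This holds for $j=1$. It implies that the blocks of $\bar r$ before $j$ vanish after time $S_{j-1}$.

By (5.1), $\int_s^{S_m+1}N_W=O(\sigma^{2j})$ for each $s>S_{j-1}$. Also $N_W(r)\ge c\sigma^{j-1}\|Wr_{<j}\|$, where $r_{<j}$ denotes the earlier blocks. Hence $\sigma^{-j}\sqrt E\to\|\bar r_j\|$ in $L^1(s,S_m+1)$. The function $\sigma^{-2j}E$ is nonincreasing up to $o(1)$ and its limit is continuous. So the convergence is pointwise on $(S_{j-1},S_m+1)$.

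Next, $N_W(r)\ge(v^j)^TW^2r=\sigma^{2j}(\phi_j^Tr_j+o(1))$. Integrating (5.1) and passing to the limit gives $(\|\bar r_j\|^2)'\le-2\phi_j^T\bar r_j$. So on $(S_{j-1},S_j)$,

$$\frac d{ds}\big\|\bar r_j-(S_j-s)\phi_j\big\|^2\le-2(S_j-s)\big(1+\phi_j^T\bar r_j'\big)\le0 .$$

Thus $\bar r_j=(S_j-s)\phi_j$ there. So $-\bar r'$ is a mixture of points of $A$ with $a_j=\phi_j$, and hence $\bar r'=-v^j$.

It remains to advance the bound on $E$ when $j<m$. We have $E(S_j)=o(\sigma^{2j})$. The blocks after $j$ contribute at most $C\sigma^{2j+2}$ to $E$, for a fixed $C$. Whenever $E\ge2C\sigma^{2j+2}$ we have $N_W\ge c\sigma^j\sqrt{E/2}$, and so $(\sqrt E)'\le-c\sigma^j/2$. Thus $E$ is at most $2C\sigma^{2j+2}$ from time $S_j+o(1)$ onwards. ∎

### 5.2. Proof of Theorem 3

*Reduction to Lemma 4.* Assume in addition that block $j$ of $v^i$ differs from $-\phi_j$ for $i<j$. Put $\epsilon=\sigma^{2m}$ and $h_0=\epsilon^4$. Take a design whose signed columns are

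$$(\epsilon Wa,\ \pm c_a),\qquad a\in A,\quad c_a=\sqrt{1-\epsilon^2\|Wa\|^2},$$

and let $y=(\epsilon W\sum\beta_jv^j,\,0)$. We show that $\|\hat b\|_1\ge S_m-o(1)$, whichever run is chosen for each $\sigma$.

Write the residual as $(\epsilon Wr,R)$. Interpolate $r$ linearly as a function of the flux $s$, and hold it constant once the total flux is spent. It is bounded for $s\le S_m+1$.

The last entry of the chosen column has the sign of $R$, and the step is at most $\alpha|R|+O(\epsilon^2)$. So one step replaces $|R|$ by at most $\max\{|R|,(\alpha-1)|R|+O(\epsilon^2)\}$. Since $\alpha<2$, both $R$ and the steps stay $O(\epsilon^2)$.

As $c_a=1-O(\epsilon^2)$, the chosen $a$ has $a^TW^2r\ge N_W(r)-O(\epsilon^2)$ throughout its step. Once the total flux is spent, $N_W(r)\le2\epsilon^2$. So (5.1) holds.

By Lemma 4, the average of $\phi_j^Ta_j$ over $(S_{j-1},S_j)$ tends to 1. Since $A$ is finite, all but $o(1)$ of this interval is spent on points with $a_j=\phi_j$. By the additional assumption, the set $\{a\in A:a_j=\phi_j\text{ for some }j\}$ is disjoint from its negative. These steps therefore do not cancel, and they give l_1 norm $S_m-o(1)$.

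If the run passes flux $S_m$, its residual then has $r=o(1)$ and $R=o(1)$, and so $\ell=o(1)$. By Theorem 1(i) the remaining flux is $o(1)$. This proves the claim.

*Part (i).* Let $m=n-1$, $H_j=\mathbb R$ and $0<g<1$. Put

$$v^0=g(1,\dots,1)^T,\qquad v^j=\delta_j-g\sum_{l>j}\delta_l,\qquad\beta_j=g(1+g)^{j-1}.$$

Take $A=\{\pm v^0,\dots,\pm v^m\}$ and $\phi_j=1$. The only point of $A$ with $a_j=1$ is $v^j$, so the assumptions hold. Also $\sum_{j\ge1}\beta_jv^j=v^0$ and $S_m=(1+g)^m-1$. Now take $g$ near 1.

*Part (ii).* Let $Q\ge3$ be odd, $P=Q^m$, $\omega=\exp(2\pi i/P)$ and $H_j=\mathbb C$, viewed as $\mathbb R^2$. Put

$$a(z)=(z,z^Q,\dots,z^{Q^{m-1}}),\qquad A=\{a(z):z^{2P}=1\}.$$

Here $c_a=c$ is constant. The required design has columns $x_u=(\epsilon Wa(\omega^u),\,c(-1)^u)$ for pixels $u=0,\dots,2P-1$. It consists of weighted Fourier samples at $m+1$ frequencies, and $A$ spans by orthogonality of characters.

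Take $\phi_j=\phi=\exp(i\pi/Q)$. If $a_j=\phi$, all later blocks of $a$ equal $-1$. Let $v^j$ be the average of $a(z)$ over the solutions of $z^{Q^{j-1}}=\phi$. Its earlier blocks are zero, so the assumptions hold.

Let $\beta_j=2^{j-1}$, so that $S_m=2^m-1$. Block $l$ of $\sum\beta_jv^j$ is $1+z_l$, where $z_l=2^{l-1}(\phi-1)$. So $y$ is produced by sources of flux $1/2$ at pixels $0$ and $P$, together with the background

$$b_u=P^{-1}\sum_l\Big(|z_l|+\mathrm{Re}\big(z_l\,\omega^{-uQ^{l-1}}\big)\Big)\ge0 .$$

Its total flux is $2\sum|z_l|<2^{m+1}\pi/Q$, which is less than $\nu$ for large $Q$. ∎

*Remark.* Observe the same sky with the same baselines but uniform weights. By Theorem 1(i) and Corollary 1, the flux of any run is then at most $(1+\nu)\,q\,(2m+1)^{1/(4-\alpha)}$. So the weighting alone makes the difference between exponential and polynomial loss.

### 5.3. Vanishing Gain

**Corollary 2.** Let $N$ be any norm on $\mathbb R^n$, with dual norm $\ell$. The gradient flow $e'\in-\partial N(e)$, $e(0)=y$, reaches zero by time $(2^n-1)\,\ell(y)$. No smaller constant works for all norms and data.

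*Proof.* Let $K$ be the unit ball of $\ell$ and put $B=\ell(y)+s$. Then $e(s)\in BK$ and $(\|e\|^2)'=-2N(e)$. While $e\ne0$, the function $a=\|e\|^2/B^2$ obeys $-Ba'\ge2(a+G(a))$. Lemma 1 with $t=1$ gives $B\le2^n\ell(y)$.

For sharpness take $A$ as in part (i) above, but with $m=n$. Let $N(e)=\max_{a\in A}(Wa)^Te$ and $y=Wv^0$, so $\ell(y)\le1$. Then $r=W^{-1}e$ satisfies (5.1) with no error term. By Lemma 4 the flow lasts at least $(1+g)^n-1-o(1)$. ∎

## 6. CONCLUSIONS

On every design of rank $n$ with unit columns, CLEAN and STM-CLEAN solve the l_1-denoising problem to within a factor that depends only on $n$ and the gain. In the worst case that factor is exponential, with base exactly $(4-\alpha)/(2-\alpha)$ for CLEAN and 3 for STM-CLEAN. No step rule of gain at most $\alpha<2$ brings the base below 2, whereas uniform weighting makes the loss polynomial.

Our bad examples are extremely ill conditioned and say nothing about typical observations. The polynomial factor in (1.1), and the best exponent under uniform weighting, remain open.
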